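# Delay Optimal Opportunistic Access under Average, Burst and Hard Collision Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A secondary user with constant rate traffic and perfect sensing accesses, in each slot, one of $N$ independent continuous time on-off Markov channels, which need not be identical. Each collision constraint limits the average collision rate, the tail of collision bursts, or the largest burst. For any finite family of such constraints, the supremum of the arrival rates compatible with a prescribed queue tail exponent is expressed through an unconstrained risk sensitive problem with priced collisions. The expression is evaluated for nonidentical channels under sufficiently tight per-channel constraints. It is also evaluated for identical channels under a common average constraint and one network-wide constraint of any of the three kinds. In the latter case every rate below the optimum is sustained by a round robin policy that leaves a channel after a collision. For $N\ge2$ and loose average constraints, this policy has strictly larger effective bandwidth and throughput than the myopic sensing and adaptive transmission (MS-AT) policy of Chen, Tong and Zhao, which was stated to be optimal.

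*Index terms*—Effective bandwidth, opportunistic access, collision bursts, risk sensitive control, queue overflow exponent.

## I. Introduction

We study how much delay sensitive traffic a secondary user can carry over $N$ channels licensed to primary users. The secondary user senses one channel per slot and may transmit if it is idle. Primary traffic is unslotted, so the transmission collides whenever the primary user returns before the slot ends. Delay is measured by effective bandwidth, the largest arrival rate at which the tail of the secondary queue decays with a given exponent $\beta$.

Chen, Tong and Zhao [1] posed this problem for identical channels with a common bound on the long run average collision rate. Their main theorem states that MS-AT maximizes both effective bandwidth and throughput, and that the two optima coincide when the bound is tight.

That theorem leaves two questions open. The first is what happens when channels or collision budgets differ. The second arises because the secondary user receives a tail guarantee while the primary users receive only an average one. An average constraint lets the secondary user recover from a backlog by causing an arbitrarily long burst of collisions. We ask what rate remains when the primary users are also protected against bursts.

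### A. Summary of Results and Contribution

We give each collision constraint an exponent $\eta\in[0,\infty]$. The value $0$ is the average constraint of [1]. A finite positive value prescribes the exponential decay of bursts, and $\infty$ requires bursts to be bounded.

First, Theorem 1 determines the optimal effective bandwidth for arbitrary independent on-off Markov channels and any finite family of constraints. It concerns the actual queue tail and covers all history dependent policies. The formula involves an unconstrained partially observed control problem, for which we do not claim an efficient algorithm. With average constraints only, the optimum is the smaller of the best constrained throughput and the best unconstrained effective bandwidth.

Second, Theorem 2 solves the setting of [1] with an added network-wide constraint of any exponent $\eta$. The optimum is a two-segment piecewise linear function of the collision budget. Its slope comes from a scalar equation and its plateau from the Perron root of an explicit matrix. For every $\eta>0$ the first segment lies strictly below the first segment of the throughput.

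The case $\eta=0$ of Theorem 2 corrects the main theorem of [1]. MS-AT reads acknowledgements to decide when to transmit, but ignores them when choosing a channel. For $N\ge2$ and loose constraints, we prove that using them for both decisions is strictly better. The proof of [1, Lemma 1] treats each success as depending only on the sensing result of its own slot. In fact a success also forces the channel to be idle at the start of the next slot.

Third, Theorem 3 evaluates the optimum for nonidentical channels with individual budgets and exponents, provided the budgets satisfy an explicit smallness condition.

### B. Related Work

For identical, positively correlated slotted channels, myopic sensing is a round robin rule [2] and maximizes expected reward [3]; see [4] for later work. A round robin driven by acknowledgements appears in [5] for slotted channels with sensing errors. Lemmas 6 and 7 adapt the coupling and interchange argument of [3] to unslotted channels with collision feedback. The idea of applying that argument to an exponential criterion is from [1], as is the debt rule that we use when $\eta=0$.

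Throughput over unslotted channels is optimized in [6], under tight average constraints, and in [7]. The effective capacity of particular cognitive transmission schemes is computed in [8], [9]. To our knowledge, [1] remains the closest result on optimizing effective bandwidth over all policies in this model.

Our constructions use several known ideas. Collision queues and worst case burst guarantees appear in [10], and frame based control of partially observed channels in [11]. Optimal overflow exponents have been obtained by largest weighted delay rules [12], the exponential rule [13] and Lyapunov methods [14], and under partial channel information in [15]. Here the channels have hidden memory, and one transmission may either drain the data queue or fill a collision queue. Fully observed risk sensitive control with a risk sensitive constraint is studied in [16]. The addition of reciprocal exponents in Eq. (4) parallels the addition of risk tolerances in [17].

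## II. Network Model

The $N$ channels are independent stationary two-state Markov processes. We write $1$ for idle and $0$ for busy, which reverses the labels of [1]. The idle and busy periods of channel $i$ have finite positive means $1/\lambda_i$ and $1/\mu_i$. For slot length $T$, put
$$s_i=e^{-\lambda_iT},\qquad v_i=\frac{\mu_i}{\lambda_i+\mu_i},\qquad \rho_i=e^{-(\lambda_i+\mu_i)T}.$$

At the start of each slot the secondary user senses one channel without error, and it may transmit only if that channel is idle. The transmission delivers one unit of data and returns an ACK if the channel stays idle for the whole slot, which has probability $s_i$. Otherwise it collides and returns a NAK. Let $S_n$ count the successes, and $D_{i,n}$ the collisions on channel $i$, in the first $n$ slots.

Over one unobserved slot, an idle probability $x$ becomes $\mathcal T_ix=v_i+\rho_i(x-v_i)$. The idle probability at the next slot is $1$ after an ACK, $p_i=\mathcal T_i0$ after a busy result, and $q_i$ after a NAK, where
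$$\mathcal T_i1=s_i+(1-s_i)q_i,\qquad 0<q_i<p_i. \tag{1}$$
The inequality holds because a channel that first turns busy at time $t\in(0,T)$ is idle at time $T$ with probability $v_i(1-e^{-(\lambda_i+\mu_i)(T-t)})\in(0,p_i)$.

### A. Effective Bandwidth

With arrival rate $a$, the queue length is
$$Q_t=\max_{0\le k\le t}\{a(t-k)-(S_t-S_k)\}.$$
As in [1], the user may transmit even when the queue is empty. The decay rate of a nonnegative process $Y$ is
$$I(Y)=\liminf_{x\to\infty}-\frac1x\log\limsup_{t\to\infty}\Pr(Y_t>x).$$

Fix $\beta>0$. For buffer size $b$ and overflow target $\epsilon$, one takes $\beta=-\log(\epsilon)/b$. A policy *sustains* the rate $a$ if $I(Q)\ge\beta$. Our policies achieve the stronger property
$$\sup_t\mathbb E\,e^{\beta Q_t}<\infty. \tag{2}$$

The optimization in [1] uses the Gärtner–Ellis expression
$$\lim_{n\to\infty}-\frac1{\beta n}\log\mathbb E\,e^{-\beta S_n}. \tag{3}$$
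In the setting of [1], Theorem 2 covers this criterion as well. Throughput means $\liminf_n\mathbb ES_n/n$.

### B. Collision Constraints

There are $J\ge1$ constraints. Constraint $j$ has a set $G_j$ of channels, a budget $g_j>0$ and an exponent $\eta_j\in[0,\infty]$. Let $C_{j,n}=\sum_{i\in G_j}D_{i,n}$ and
$$Z_{j,t}=\max_{0\le k\le t}\{C_{j,t}-C_{j,k}-g_j(t-k)\}.$$
Thus $Z_{j,t}$ is the largest excess over budget in a window ending at $t$. Equivalently, it is a queue fed by collisions and drained at rate $g_j$. The constraint has one of three forms:

- *Average* ($\eta_j=0$): $\limsup_n\mathbb EC_{j,n}/n\le g_j$.
- *Burst* ($0<\eta_j<\infty$): $I(Z_j)\ge\eta_j$.
- *Hard* ($\eta_j=\infty$): $Z_{j,t}$ is almost surely bounded by a constant, which may depend on the policy.

The model of [1] has identical channels, $G_j=\{j\}$, $\eta_j=0$ and $g_j=\gamma(1-vs)$, where $\gamma$ is its collision parameter.

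If $I(Y)>0$ and $Y_t/t$ is bounded, then $\mathbb EY_t/t\to0$. Hence burst and hard constraints imply the average one, and a policy that sustains $a$ has throughput at least $a$.

### C. Opportunistic Access Policy

A policy chooses the channel and the transmission decision from all past sensing results and acknowledgements, with independent randomization. It may depend on $a$. It is *admissible* if it meets every constraint. We denote by $\mathrm{EB}^*(\beta)$ the supremum of the rates sustained by admissible policies, and by $\mathrm{TH}^*$ the supremum of their throughputs.

The $\sigma$-field $\mathcal F_t$ contains all channel paths and all randomization up to the end of slot $t$. The stationary law of the joint channel state is $\nu$.

## III. Optimality of RS-PT

For $u>0$ and $z\in\mathbb R_+^J$, define
$$\Gamma_{t,n}=e^{-u(S_{t+n}-S_t)+z\cdot(C_{t+n}-C_t)},\qquad m_n(u,z)=\min_\pi\mathbb E_\pi\Gamma_{0,n}.$$
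The minimum is over all policies, admissible or not. It is attained, since there are finitely many deterministic $n$-slot policies. Put
$$\Lambda(u,z)=\lim_n\frac{\log m_n(u,z)}n,\qquad V_u(y)=-\frac{\Lambda(u,uy)}u,\qquad V_0(y)=\lim_{u\downarrow0}V_u(y).$$
Lemmas 1 and 2 show that the limits exist. The value $V_u(y)$ is the best unconstrained rate at risk level $u$ when each collision in $G_j$ costs $y_j$ units of data.

### A. Priced Transmission Policy

The policy RS-PT (risk sensitive sensing and priced transmission) has a frame length $L$ and two further parameters $M,\eta_0>0$. Set $\tilde\eta_j=\eta_0$ if $\eta_j=0$, and $\tilde\eta_j=\eta_j$ otherwise. Let $\bar g=\max\{1,g_1,\dots,g_J\}$ and define
$$\Phi_0(Q,Z)=M\log\Big(e^{\beta Q/M}+\sum_{j:\eta_j<\infty}e^{\tilde\eta_jZ_j/M}\Big),$$
$$\Phi(Q,Z)=\Phi_0(Q,Z)+\sum_{j:\eta_j=\infty}\frac{((Z_j-\bar gL)^+)^2}{2M}.$$

At the start of each frame of $L$ slots, the user computes $(u,z)=\nabla\Phi(Q,Z)$. If $z\cdot g\ge\beta a+1$, it stays silent for the frame. Otherwise it stays silent for one slot and then follows a minimizer of $m_{L-1}(u,z)$, ignoring earlier observations.

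**Theorem 1.** *In the model of Section II, define $u(y)\in[0,\beta]$ for $y\in\mathbb R_+^J$ by*
$$\frac1{u(y)}=\frac1\beta+\sum_{j=1}^J\frac{y_j}{\eta_j}, \tag{4}$$
*where $0/0=0$, $y_j/\infty=0$, and $y_j/0=\infty$ for $y_j>0$. Then*
$$\mathrm{EB}^*(\beta)=\inf_{y\in\mathbb R_+^J}\{g\cdot y+V_{u(y)}(y)\}. \tag{5}$$
*For each $a<\mathrm{EB}^*(\beta)$, RS-PT with suitable parameters is admissible and satisfies (2).*

*Whatever the exponents, $\mathrm{TH}^*=\inf_y\{g\cdot y+V_0(y)\}$. If all constraints are average constraints, then $\mathrm{EB}^*(\beta)=\min\{\mathrm{TH}^*,V_\beta(0)\}$.*

We write $a^*$ for the right side of (5) and prove the theorem after five lemmas.

### B. The Unconstrained Problem

**Lemma 1.** *The limit $\Lambda=\Lambda(u,z)$ exists. There is a constant $\kappa\ge1$, depending only on the channels and $T$, such that for all $t\ge0$ and $n\ge1$:*

1. *Every policy has $\mathbb E[\Gamma_{t,n}\mid\mathcal F_t]\ge\kappa^{-2}e^{n\Lambda}$.*
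2. *A user that is silent in slot $t+1$ and then follows a minimizer of $m_{n-1}$ has $\mathbb E[\Gamma_{t,n}\mid\mathcal F_t]\le\kappa^2e^{n\Lambda}$.*

*Proof.* Condition on $\mathcal F_t$ and on the randomization in slot $t+1$. Exactly one outcome other than a success is then possible in that slot: a busy result, an idle result without transmission, or a NAK. It has probability at least $\min_i(1-s_i)$, and it contributes a factor at least $1$ to $\Gamma_{t,n}$.

Given this outcome, the channels are independent, and channel $i$ is next idle with probability $p_i$, $q_i$ or $\mathcal T_i1$. All these numbers lie in $(0,1)$. For a suitable $\kappa$, the probability of this outcome together with any next state $x$ is therefore at least $\kappa^{-1}\nu(x)$. The continuation is an $(n-1)$-slot policy, so $\mathbb E[\Gamma_{t,n}\mid\mathcal F_t]\ge\kappa^{-1}m_{n-1}$.

Take also $\kappa\ge1/\min_x\nu(x)$. Every law of the state is then at most $\kappa\nu$, so the user in part 2 has $\mathbb E[\Gamma_{t,n}\mid\mathcal F_t]\le\kappa m_{n-1}$. Consequently
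$$\kappa^{-1}m_tm_{n-1}\le m_{t+n}\le\kappa m_tm_{n-1}.$$
Thus $\log(\kappa m_{n-1})$ is subadditive in $n$ and $\log(m_{n-1}/\kappa)$ is superadditive. By Fekete's lemma, $\Lambda$ exists and $\kappa^{-1}e^{n\Lambda}\le m_{n-1}\le\kappa e^{n\Lambda}$. Both parts follow. ∎

**Lemma 2.** *The function $V_u(y)$ takes values in $[0,1]$, is nonincreasing in $u$, and is $1$-Lipschitz in $y$ for the $\ell_1$ norm. As $u\downarrow0$ it converges uniformly on compact sets, and*
$$V_0(y)=\lim_n\frac1n\max_\pi\mathbb E_\pi(S_n-y\cdot C_n).$$

*Proof.* Put $X_n=S_n-y\cdot C_n$. For each policy, $-(un)^{-1}\log\mathbb Ee^{-uX_n}$ is at most $1$, nonincreasing in $u$ and $1$-Lipschitz in $y$. It equals $0$ for the silent policy. These facts give the first three properties, and hence the uniform convergence.

Let $w_n=\max_\pi\mathbb EX_n/n\in[0,1]$. Jensen's inequality gives $V_0(y)\le\liminf_n w_n$.

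For the reverse bound, let $d=1+\|y\|_1$, so that $|X_n|\le dn$. Hoeffding's lemma gives
$$\log m_n(u,uy)\le-unw_n+u^2n^2d^2/2.$$
After $\ell$ silent slots, the law of the state given the earlier history is at most $(1+c\bar\rho^{\,\ell})\nu$, where $\bar\rho=\max_i\rho_i$ and $c$ is a constant. Alternating $\ell$ silent slots with an $n$-slot minimizer shows that
$$(n+\ell)\Lambda(u,uy)\le c\bar\rho^{\,\ell}+\log m_n(u,uy).$$
With $u=n^{-2}$ and $\ell=\lceil\sqrt n\rceil$ we obtain
$$V_0(y)\ge V_u(y)\ge\frac{nw_n-d^2/2-cn^2\bar\rho^{\,\ell}}{n+\ell}.$$
Hence $V_0(y)\ge\limsup_n w_n$. ∎

The next lemma converts lower bounds on exponential moments into limits on decay rates.

**Lemma 3.** *Let $I(Y)\ge1$ and $c,d>0$. Suppose random variables $U_{t,n}\le\min\{Y_{t+n},dn\}$ satisfy $\mathbb Ee^{U_{t,n}}\ge ce^{\delta n}$ for all $t\ge0$ and $n\ge1$. Then $\delta\le0$.*

*Proof.* For $\varepsilon\in(0,1)$ there is a $c_\varepsilon$ with $\limsup_t\Pr(Y_t>x)\le c_\varepsilon e^{-(1-\varepsilon)x}$ for all $x\ge0$. We have
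$$ce^{\delta n}\le1+\int_0^{dn}e^x\Pr(Y_{t+n}>x)\,dx.$$
Let $t\to\infty$ with $n$ fixed. The reverse Fatou lemma gives $ce^{\delta n}\le1+c_\varepsilon dn\,e^{\varepsilon dn}$. Hence $\delta\le\varepsilon d$ for every $\varepsilon$. ∎

### C. Structural Properties of RS-PT

Fix $0\le a<a^*$, and note that $a^*\le V_\beta(0)\le1$. Every gradient $(u,z)$ of $\Phi$ satisfies
$$u>0,\qquad z\ge0,\qquad \frac u\beta+\sum_j\frac{z_j}{\tilde\eta_j}=1. \tag{6}$$

**Lemma 4.** *There are $\eta_0>0$ and $\delta\in(0,1]$ such that (6) implies $\Lambda(u,z)+ua-z\cdot g\le-\delta$.*

*Proof.* Put $\varepsilon=(a^*-a)/2$. By Lemma 2, choose $u_0>0$ such that $V_u\ge V_0-\varepsilon$ on $\{y\ge0:g\cdot y\le1\}$ for all $u\le u_0$. Set $\eta_0=\varepsilon u_0$.

Given (6), let $y=z/u$, so that $1/u=1/\beta+\sum_jy_j/\tilde\eta_j$. We claim that
$$g\cdot y+V_u(y)\ge a^*-\varepsilon=a+\varepsilon. \tag{7}$$
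This is clear if $g\cdot y>1$. Otherwise there are two cases.

1. Suppose $\sum_{j:\eta_j=0}y_j>\varepsilon$. Then $u(y)=0$ and $u\le u_0$, so (7) follows from the choice of $u_0$.
2. Suppose $\sum_{j:\eta_j=0}y_j\le\varepsilon$. Let $y'$ be $y$ with these coordinates set to zero. Then $u\le u(y')$, and Lemma 2 gives $V_u(y)\ge V_{u(y')}(y')-\varepsilon$. Since $g\cdot y\ge g\cdot y'$, (7) follows.

By (7), the quantity in the lemma is at most $-\varepsilon u$. If all constraints are hard, then $u=\beta$ and we are done. Otherwise, $\Lambda\le0$ and (6) also bound it by
$$ua-(1-u/\beta)\min_{j:\eta_j<\infty}\tilde\eta_jg_j.$$
The smaller of the two bounds is continuous and negative on $[0,\beta]$, which gives $\delta$. ∎

**Lemma 5.** *With this $\eta_0$ and suitable $L$ and $M$, RS-PT is admissible and satisfies (2).*

*Proof.* Consider first a hard constraint $j$. A frame containing a transmission starts with $z_j<(\beta a+1)/g_j$. The queue $Z_j$ grows by at most $L$ in such a frame and never grows in a silent one. Hence, at all times,
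$$Z_{j,t}\le(\bar g+1)L+M(\beta a+1)/g_j. \tag{8}$$

Let $X$ and $X'$ be the values of $(Q,Z)$ at the start and end of a frame beginning at time $t$. Then $X'-X=\Delta+R$, where
$$\Delta=\big(aL-(S_{t+L}-S_t),\ C_{t+L}-C_t-gL\big)$$
and $R$ is the reflection at zero. Each coordinate of $R$ lies in $[0,\bar gL]$, and it vanishes if that coordinate of $X$ is at least $\bar gL$.

The gradient of $\Phi$ is Lipschitz with constant $O(1/M)$. Thus, for a constant $c$ independent of $L$ and $M$,
$$\Phi(X')\le\Phi(X)+\nabla\Phi(X)\cdot\Delta+\nabla\Phi(X)\cdot R+cL^2/M.$$

If $z\cdot g\ge\beta a+1$, the frame is silent and $\nabla\Phi(X)\cdot\Delta=L(ua-z\cdot g)\le-L$. Otherwise Lemmas 1 and 4 apply. In both cases
$$\mathbb E[e^{\nabla\Phi(X)\cdot\Delta}\mid\mathcal F_t]\le\kappa^2e^{-\delta L}.$$
Choose $L$ with $\kappa^2e^{2-\delta L}\le1/2$, and then $M\ge cL^2$.

It remains to bound the reflection term, to which only coordinates below $\bar gL$ contribute. For such a hard coordinate, the partial derivative of $\Phi$ is zero. For any other such coordinate, with weight $w$ equal to $\beta$ or $\tilde\eta_j$, it is at most $w\exp((w\bar gL-\Phi_0(X))/M)$. So there is an $x_0$ such that $\nabla\Phi(X)\cdot R\le1$ whenever $\Phi_0(X)\ge x_0$. When $\Phi_0(X)<x_0$, (8) shows that $\Phi(X')$ is bounded by a constant. Altogether,
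$$\mathbb E[e^{\Phi(X')}\mid\mathcal F_t]\le\tfrac12e^{\Phi(X)}+c'.$$

Therefore $\mathbb Ee^\Phi$ is bounded over frame boundaries. We have $\Phi\ge\beta Q$, and $\Phi\ge\tilde\eta_jZ_j$ for $\eta_j<\infty$. Increments within a frame are bounded, so (2) holds and $\sup_t\mathbb Ee^{\tilde\eta_jZ_{j,t}}<\infty$ for these $j$. This gives the burst and average constraints, and (8) gives the hard ones. ∎

*Proof of Theorem 1.* Lemma 5 gives $\mathrm{EB}^*(\beta)\ge a^*$. Every admissible policy meets the average form of each constraint, so Lemma 2 gives
$$\mathrm{EB}^*(\beta)\le\mathrm{TH}^*\le g\cdot y+V_0(y)\quad\text{for all }y\ge0. \tag{9}$$
This is the required upper bound when $u(y)=0$.

Now let $u=u(y)>0$ and $z=uy$, and let an admissible policy sustain $a$. Put $Y_t=uQ_t+z\cdot Z_t$. By (4), $Y_t$ is a convex combination of $\beta Q_t$ and the variables $\eta_jZ_{j,t}$ with $0<\eta_j<\infty$, plus a bounded term from the hard constraints. A union bound gives $I(Y)\ge1$.

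Take $U_{t,n}=n(ua-z\cdot g)+\log\Gamma_{t,n}$. It is at most $Y_{t+n}$ by the definitions of $Q$ and $Z$, and at most $(ua+\|z\|_1)n$. Lemmas 1 and 3 give $\Lambda(u,z)+ua-z\cdot g\le0$, that is, $a\le g\cdot y+V_u(y)$. This proves (5).

For every $\beta>0$, we now have $\mathrm{TH}^*\ge\mathrm{EB}^*(\beta)\ge\inf_y\{g\cdot y+V_\beta(y)\}$. The infimum can be restricted to $g\cdot y\le1$. Letting $\beta\downarrow0$ and using Lemma 2 and (9) gives the throughput formula.

Finally, if every $\eta_j=0$, then $u(0)=\beta$ and $u(y)=0$ for $y\ne0$. The last assertion follows from the continuity of $V_0$. ∎

## IV. Optimality of NS-AT

To evaluate (5), define
$$H_i(u)=\log\frac{1-s_ie^{-u}}{1-s_i},\qquad h_i(u)=\frac{H_i(u)}u,\qquad h_i(0)=\frac{s_i}{1-s_i}.$$
The function $H_i$ is increasing and strictly concave, so $h_i$ is strictly decreasing. Since $s_ie^{-u}+(1-s_i)e^{H_i(u)}=1$ and $s_i=(1-s_i)h_i(0)$, the processes
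$$e^{-uS_n+\sum_iH_i(u)D_{i,n}}\qquad\text{and}\qquad S_n-\sum_ih_i(0)D_{i,n} \tag{10}$$
are martingales under every policy.

In this section the channels are identical and we drop the index $i$. Each channel has an average constraint with budget $g=\gamma(1-vs)$. One further constraint covers all channels, with budget $Ng$, exponent $\eta\in[0,\infty]$ and collision queue $Z$. For $\eta=0$ it is redundant, and the model is that of [1].

Put $\tau=Ngh(0)$, the target rate of [1]. Let $u^*=0$ if $\eta=0$. Otherwise let $u^*\in(0,\beta]$ be the unique root of
$$\frac{u^*}\beta+\frac{H(u^*)}\eta=1. \tag{11}$$

### A. Switching and Transmission Policy

The policy NS-AT (NAK-driven switching and adaptive transmission) keeps a pointer on a cyclic list of the channels. The initial position is uniformly random. In an *active* slot, the user senses the indicated channel and transmits if it is idle. The pointer stays after an ACK, and advances after a NAK or a busy result. In other slots the user is silent and the pointer stays.

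Slot $t$ is active when
$$\begin{cases}S_{t-1}<\tau t,&\eta=0,\\ Z_{t-1}\le\sigma+(\beta/\eta)Q_{t-1},&\eta>0,\end{cases}$$
where $\sigma>0$ is a threshold.

We extend every function $f$ on $\{0,1\}^N$ to $[0,1]^N$ so that it is affine in each coordinate. Define a $2^N\times2^N$ matrix $K_u$ by
$$\begin{aligned}(K_uf)(1,r)&=se^{-u}f(1,\mathcal Tr)+(1-s)f(\mathcal Tr,q),\\ (K_uf)(0,r)&=f(\mathcal Tr,p),\end{aligned} \tag{12}$$
where $\mathcal T$ acts on each coordinate of $r$. All entries of $K_u$ are positive. Let $\xi_u$ be its Perron root, and put $B_N(u)=-u^{-1}\log\xi_u$ and $B_N(0)=\lim_{u\downarrow0}B_N(u)$.

The myopic sensing rule of [1] advances only after a busy result. Its matrix $K'_u$ is obtained by replacing $f(\mathcal Tr,q)$ with $f(q,\mathcal Tr)$ in (12). Define $\xi'_u$ and $B'_N(u)$ from $K'_u$ in the same way.

**Theorem 2.** *For identical channels under the constraints of this section, the following hold.*

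1. *For every $\gamma>0$ and $\eta\in[0,\infty]$,*
$$\mathrm{EB}^*(\beta)=\min\{Ng\,h(u^*),\ B_N(\beta)\}. \tag{13}$$
*For each smaller rate $a$, NS-AT is admissible and satisfies (2), with $\sigma$ large enough if $\eta>0$.*
2. *For $\eta=0$, NS-AT depends on neither $a$ nor $\beta$. It attains the optimal value $\min\{\tau,B_N(\beta)\}$ of (3) for every $\beta>0$, and the optimal throughput $\min\{\tau,B_N(0)\}$.*
3. *For $N\ge2$, we have $B'_N(u)<B_N(u)$ for all $u\ge0$. When $\eta=0$, MS-AT is strictly suboptimal in effective bandwidth, in either sense, if $\tau>B'_N(\beta)$. It is strictly suboptimal in throughput if $\tau>B'_N(0)$.*

### B. NS-AT with Every Slot Active

Fix $u>0$ and put $\zeta=e^{-u}$. Let $W_0\equiv1$ and $W_n=K_uW_{n-1}$. Then $W_n(x)=\mathbb Ee^{-uS_n}$ when every slot is active and the channels, listed from the pointer, are independently idle with probabilities $x_1,\dots,x_N$. Since $\mathcal T$ is affine, (12) holds for all $r\in[0,1]^{N-1}$.

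**Lemma 6.** *For every $n$:*

*(a) $\zeta W_n(x,r)\le W_n(r,x)$ for all $x\in[0,1]$ and $r\in[0,1]^{N-1}$.*

*(b) If $i<j$ and $x_i\ge x_j$, then exchanging $x_i$ and $x_j$ does not decrease $W_n(x_1,\dots,x_N)$.*

*Proof.* For (a), run two pointers on the same channel realization, the second starting one position ahead of the first. Unroll the cycle. Each pointer advances by one at each failure, and the two move together once they meet. The first therefore never passes the second, so it has at most one more failure. This gives (a).

For (b), by affinity in each coordinate, it suffices to treat binary vectors with $x_i=1$ and $x_j=0$. Such an exchange is a sequence of adjacent exchanges $10\to01$, so it suffices to treat adjacent positions.

We use induction on $n$; the case $n=0$ is trivial. A pair that does not include position $1$ stays adjacent and ordered in each term of (12), because $\mathcal T$ is increasing. The induction hypothesis then applies.

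For the first two positions, write $W=W_{n-1}$ and $r'=\mathcal Tr$. By (1) and (12),
$$\begin{aligned}W_n(0,1,r)-W_n(1,0,r)={}&s\,[W(1,r',p)-\zeta W(1,p,r')]\\&+(1-s)[W(q,r',p)-W(p,r',q)].\end{aligned}$$
Since $q<p$, the second bracket is nonnegative by the induction hypothesis. That hypothesis also gives $W(1,p,r')\le W(p,1,r')$. Hence
$$W_n(0,1,r)-W_n(1,0,r)\ge s\,[W(1,r',p)-\zeta W(p,1,r')], \tag{14}$$
which is nonnegative by (a). ∎

**Lemma 7.** *$V_u(0)=B_N(u)$ for all $u\ge0$.*

*Proof.* Let $u>0$. Given the observations, the channel states remain independent. We show by induction that the minimum of $\mathbb Ee^{-uS_n}$ from idle probabilities $x$ equals $W_n(x^\downarrow)$, where $x^\downarrow$ is the nonincreasing rearrangement of $x$.

Suppose channel $j$ is sensed first, and let $r$ list the other probabilities in nonincreasing order. By (1), the vectors $(1,\mathcal Tr)$, $(\mathcal T1,\mathcal Tr)$, $(\mathcal Tr,p)$ and $(\mathcal Tr,q)$ are nonincreasing. After an idle result, silence followed by optimal play has value
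$$W_{n-1}(\mathcal T1,\mathcal Tr)=sW_{n-1}(1,\mathcal Tr)+(1-s)W_{n-1}(q,\mathcal Tr).$$
Transmitting has value $s\zeta W_{n-1}(1,\mathcal Tr)+(1-s)W_{n-1}(\mathcal Tr,q)$, which is no larger by Lemma 6(b).

The best value after choosing $j$ is therefore $W_n(x_j,r)$. By Lemma 6(b) it is smallest when $x_j$ is largest, which completes the induction. Thus $m_n(u,0)=W_n(v,\dots,v)$, and the Perron–Frobenius theorem gives the claim. The case $u=0$ follows by taking limits. ∎

**Lemma 8.** *If $N\ge2$, then $B'_N(u)<B_N(u)$ for all $u\ge0$.*

*Proof.* Let $u>0$, and let $f=\lim_nW_n/\xi_u^n$, a positive right Perron vector of $K_u$. It inherits both parts of Lemma 6. Write $\mathbf 1=(1,\dots,1)$.

The function $(x,r')\mapsto f(1,r',x)-\zeta f(x,1,r')$ is nonnegative and affine in each of its $N-1$ coordinates. At the all-ones vertex it equals $(1-\zeta)f(\mathbf1)$. In (14) it is evaluated at a point whose coordinates are all at least $p$. Passing to the limit in (14), and using $\xi_u\le1$, gives
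$$f(0,1,r)-f(1,0,r)\ge sp^{N-1}(1-\zeta)f(\mathbf1).$$

Move $q$ to the end of $(q,\mathcal Tr)$ by adjacent exchanges. No exchange increases $f$, and the first lowers it by at least $p-q$ times the bound above. Hence $K'_uf\ge K_uf=\xi_uf$ in every coordinate, and
$$(K'_uf-\xi_uf)(\mathbf1)\ge c(1-\zeta)f(\mathbf1),\qquad c=s(1-s)(p-q)p^{N-1}>0.$$

Multiplying by a positive left Perron vector $\ell$ of $K'_u$ gives
$$\xi'_u-\xi_u\ge c(1-e^{-u})\frac{\ell(\mathbf1)f(\mathbf1)}{\ell\cdot f}>0.$$
This proves the claim for $u>0$.

The last ratio does not depend on normalization. It has a positive limit as $u\downarrow0$, because $K_0$ and $K'_0$ are positive matrices. Both roots tend to $1$, so dividing by $u$ proves the claim for $u=0$. ∎

### C. Structural Properties of NS-AT

**Lemma 9.** *If $0<a<\min\{Ngh(u^*),B_N(\beta)\}$, then NS-AT is admissible and satisfies (2), with $\sigma$ large enough if $\eta>0$.*

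*Proof.* Let $A_k\in\mathcal F_k$ be the event that $Q_k=0$ or slot $k$ is inactive. After the last $k\le t$ at which $A_k$ occurs, all slots up to $t$ are active and the queue is not reflected. At $u=\beta$, the Perron–Frobenius theorem gives $W_n\le ce^{-\beta B_N(\beta)n}$ uniformly in the state. Summing over $k$, we obtain
$$\mathbb Ee^{\beta Q_t}\le\sum_{k\le t}ce^{-\beta(B_N(\beta)-a)(t-k)}\,\mathbb E[e^{\beta Q_k};A_k]\le c_1\max_{k\le t}\mathbb E[e^{\beta Q_k};A_k], \tag{15}$$
where $c_1$ does not depend on $\sigma$.

*1) The case $\eta=0$.* By induction, $S_t<\tau t+1$ for all $t$. In an inactive slot $k$ we have $S_k\ge\tau k$. Since $a\le\tau$, the definition of $Q_k$ then gives $Q_k\le1$, and (15) yields (2). By (10), the expected total number of collisions is $\mathbb ES_n/h(0)\le Ngn+1/h(0)$.

*2) The case $\eta>0$.* Write $u=u^*$, $H=H(u^*)$ and $\omega=\beta/\eta$, so that (11) reads $u+\omega H=\beta$. Put $Y_t=uQ_t+HZ_t$, and define the finite numbers
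$$\alpha_n=\max_{t\le n}\mathbb Ee^{\beta Q_t},\qquad\alpha'_n=\max_{t\le n}\mathbb Ee^{Y_t}.$$
If slot $k$ is inactive, then $Y_{k-1}>\beta Q_{k-1}+H\sigma$ and $Q_k\le Q_{k-1}+1$. So (15) gives
$$\alpha_n\le c_1(1+e^{\beta-H\sigma}\alpha'_n). \tag{16}$$

Next decompose according to the last $k\le t$ with $Q_kZ_k=0$. Neither queue is reflected after $k$. By (10), the exponential of the unreflected increment of $Y$ has conditional mean $e^{-u(Ngh(u)-a)(t-k)}$, which is summable in $t-k$.

If $Z_k=0$, then $Y_k\le\beta Q_k$. If $Q_k=0$ and $k\ge1$, then slot $k$ was a success and $Q_{k-1}\le1$. In that case $Z_k\le Z_{k-1}\le\sigma+\omega$, so $Y_k\le H\sigma+\beta$. Hence
$$\alpha'_n\le c_2(\alpha_n+e^{H\sigma+\beta}), \tag{17}$$
where $c_2$ does not depend on $\sigma$.

Choose $\sigma$ with $c_1c_2e^{\beta-H\sigma}\le1/2$. Then (16) and (17) give $\alpha_n\le2c_1(1+c_2e^{2\beta})$ for all $n$, which is (2).

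After an active slot $k$ we have $Z_k\le\sigma+1+\omega Q_{k-1}$, and in inactive slots $Z$ drains at rate $Ng$. For $\eta=\infty$ this gives $Z_t\le\sigma+1$. For finite $\eta$, summing over the last active slot gives
$$\mathbb Ee^{\eta Z_t}\le1+\frac{e^{\eta(\sigma+1)}\sup_n\alpha_n}{1-e^{-\eta Ng}}.$$

In both cases the network-wide constraint holds. The law of the system is invariant under rotation of the channels, so all channels have the same expected number of collisions. The per-channel average constraints follow. ∎

*Proof of Theorem 2.* Taking $y=0$ in (5) and using Lemma 7 gives $\mathrm{EB}^*(\beta)\le B_N(\beta)$. Next put the price $h(u^*)$ on the network-wide constraint and zero on the others. Then $u(y)=u^*$, and $V_{u^*}(y)=0$ by (10). Hence $\mathrm{EB}^*(\beta)\le Ngh(u^*)$. Lemma 9 completes part 1 for $a>0$. For $a=0$ the queue stays empty, and the collision bounds in that lemma hold unchanged.

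For part 2, note that $Q_n\ge an-S_n$. By Lemma 9, the lower limit in (3) under NS-AT is at least $\min\{\tau,B_N(\beta)\}$. For any admissible policy, the upper limit is at most $B_N(\beta)$ by Lemma 7, and at most $\tau$ by Jensen's inequality and (10). Letting $\beta\downarrow0$ shows that NS-AT has throughput at least $\min\{\tau,B_N(0)\}$. Lemmas 2 and 7 and Eq. (10) give the matching upper bound.

For part 3, the channels visited by myopic sensing do not depend on the transmission decisions. Its successes are therefore a subset of those obtained by transmitting on every idle result. It follows that
$$\mathbb E[e^{-\beta(S_{t+n}-S_t)}\mid\mathcal F_t]\ge c(\xi'_\beta)^n$$
for some $c>0$. This bounds (3) by $B'_N(\beta)$. Lemma 3, with $Y=\beta Q$ and $U_{t,n}=\beta(an-S_{t+n}+S_t)$, gives the same bound on every sustained rate. The throughput is at most the stationary success rate of the chain $K'_0$, which equals $-\frac{d}{du}\xi'_u|_{u=0}=B'_N(0)$. Lemma 8 and parts 1 and 2 finish the proof. ∎

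## V. Nonidentical Channels under Tight Constraints

We return to arbitrary channels, with one constraint $(\{i\},g_i,\eta_i)$ for each channel $i$. Let $u^*=0$ if some $\eta_i=0$. Otherwise let $u^*\in(0,\beta]$ be the unique root of
$$\frac{u^*}\beta+\sum_i\frac{H_i(u^*)}{\eta_i}=1.$$
Let $B_{\min}>0$ be the smallest, over the channels, of the single-channel value $B_1(\beta)$. By (12), each such value comes from a $2\times2$ matrix. Put
$$A(u)=\sum_ig_ih_i(u),\qquad d=\frac\beta2\sum_i\frac{g_is_i}{(1-s_i)^2}.$$

**Theorem 3.** *Under these constraints, $\mathrm{EB}^*(\beta)\le A(u^*)$. Equality holds if $A(u^*)+d\le B_{\min}$, and hence for all sufficiently small budgets.*

*Proof.* The prices $y_i=h_i(u^*)$ have $u(y)=u^*$, and $V_{u^*}(y)=0$ by (10). Theorem 1 gives the upper bound.

For the lower bound, fix $y\ge0$. Put $u=u(y)$ and $w=\max_i(1-y_i/h_i(u))^+$. Then $y_i\ge(1-w)h_i(u)$ for all $i$, so $g\cdot y\ge(1-w)A(u)$.

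We claim that $V_u(y)\ge wB_{\min}$. This is clear if $w=0$. Otherwise, stay on a channel $i$ that attains $w$ and transmit whenever it is idle. For $u>0$, Hölder's inequality and (10) give
$$\mathbb Ee^{-u(S_n-y_iD_{i,n})}\le(\mathbb Ee^{-uS_n})^w.$$
For $u=0$, (10) gives $\mathbb E(S_n-y_iD_{i,n})=w\,\mathbb ES_n$. The claim follows because $B_1(u)\ge B_1(\beta)$.

Next we show that $u-u^*\le w\beta$. We may assume $u>u^*$. If some $\eta_i=0$, then $u>0$ forces $y_i=0$, so $w=1$. Otherwise (4) and the monotonicity of $H_i$ give
$$1\ge\frac u\beta+(1-w)\sum_i\frac{H_i(u^*)}{\eta_i}=\frac u\beta+(1-w)\Big(1-\frac{u^*}\beta\Big),$$
which implies the inequality.

Finally, $h_i'(u)=\int_0^1tH_i''(tu)\,dt$ and $|H_i''|\le s_i/(1-s_i)^2$. Since $A$ is decreasing, this yields $A(u)\ge A(u^*)-wd$. Combining the bounds,
$$g\cdot y+V_u(y)\ge A(u^*)+w\,[B_{\min}-A(u^*)-d]\ge A(u^*).$$
Theorem 1 completes the proof. ∎

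In this regime, a single primary user with an average constraint restores the full rate $A(0)$, even if all other constraints are hard. That user's channel absorbs the bursts.

## VI. Numerical Results

We evaluate the formulas at the parameters of [1]: $N=2$, $T=0.25$ ms, $\mu=1/2\ \mathrm{ms}^{-1}$, $\lambda=1/3\ \mathrm{ms}^{-1}$ and $\beta=0.08$.

Let $x_1$ be the state of the channel under the pointer and $x_2$ the state of the other. In stationarity, $\mathbb E(x_1+x_2)=2v$ and $\mathbb Ex_1x_2=v^2$. Solving the balance equation for $\mathbb Ex_1$ gives the throughput plateaus
$$B_2(0)=\frac{s(p+2v\rho-s\rho v^2)}{1-s+sp+\rho},\qquad B'_2(0)=s(p+2v\rho-\rho v^2).$$
The effective bandwidth plateaus come from the Perron roots of $K_\beta$ and $K'_\beta$.

| Loose constraints | MS-AT | NS-AT |
|---|---|---|
| Throughput | 0.731 | 0.756 |
| Effective bandwidth | 0.673 | 0.695 |

On the first segment of (13), each unit of collision budget supports $h(u^*)$ units of traffic.

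| $\eta$ | 0 | 0.1 | 1 | $\infty$ |
|---|---|---|---|---|
| $h(u^*)$ | 11.51 | 10.95 | 9.05 | 7.92 |

At these parameters, bounding the bursts costs about 31% of the rate available under a tight average constraint.

## VII. Conclusions

The optimal effective bandwidth of a secondary user over independent on-off Markov channels has been characterized for any finite mixture of average, burst and hard collision constraints. For identical channels with a common average constraint and one network-wide constraint, a round robin that reacts to collisions sustains every rate below the optimum. With at least two channels and loose average constraints, it strictly improves on MS-AT.

When each channel has its own burst constraint, Theorem 1 applies to all budgets, but Theorem 3 makes it explicit only for small ones. Whether identical channels then still follow a two-segment law is left open.
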